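# Deep Homomorphism Networks, One Layer at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep homomorphism network (DHN) is a graph neural network that aggregates features along homomorphisms from a set of patterns $\mathcal P^\bullet$. Maehara and NT proved that such networks distinguish exactly the same inputs as homomorphism numbers from the iterated rooted products of $\mathcal P^\bullet$. Their proof passes through a Weisfeiler–Lehman test and reconstructs its colours with multisymmetric polynomials. We give a direct proof from one elementary lemma: applying a layer to the features is equivalent to attaching a round of patterns to the test graphs. Both directions of the lemma follow from the same counting identity. The proof also gives the characterisation at each fixed depth. Finally, we show that the theorem needs a convention that its original statement leaves implicit: a layer must be able to read the feature of the node it updates.

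## 1 Introduction

### 1.1 Background

A *graph neural network (GNN)* computes node representations by repeatedly aggregating features, and a basic question is which inputs it can tell apart. For message-passing GNNs, the classical answer has two steps. These networks match the Weisfeiler–Lehman (WL) test [11, 14], and the WL test matches homomorphism numbers from trees. Dvořák [6] proved the second step through counting logic, Dell et al. [4] through linear algebra, and Kozachinskiy [7] through growth rates. Barceló et al. [1] extended the characterisation to networks whose initial features include homomorphism numbers.

Maehara and NT [10] introduced *deep homomorphism networks*, which aggregate along arbitrary patterns in every layer. Their main theorem [10, Theorem 5.2] characterises the distinguishing power of this model by the graphs generated from the patterns. Its proof again uses a WL test as an intermediate step. Later studies relate DHNs to fragments and extensions of first-order logic [3] and to database query languages [13]. The only proof of the general characterisation that we know of is the original one.

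### 1.2 Our Contribution

We prove the theorem without an intermediate test (Section 3.1). The output of a layer is again a graph with features, so we can ask when that output is homomorphism indistinguishable. Lemma 3.2 answers this question for an arbitrary class of test graphs, and the theorem follows by applying it once per layer. The argument uses only the distributive law and interpolation on a finite set. It assumes no result of [10].

We compare it with earlier arguments in Section 3.2. We recover the fixed-depth and WL versions in Section 3.3.

As in the message-passing example [10, Example 4.1], we let a node read its own feature by including the single-node graph $\bullet$ among the patterns. This does not change the class of generated graphs. The original statement does not mention this convention, but it is false without it. In Section 3.4, we give counterexamples, and we prove the literal statement for every pattern set and feature space for which it is true.

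## 2 Preliminaries

### 2.1 Graphs

Graphs are finite, simple and undirected, and they need not be connected. A *rooted graph* $F^\bullet$ has one distinguished node; we write $F^u$ when that node is $u$. To *attach* $P^\bullet$ at a node $p$ of $F^\bullet$, we add a disjoint copy of $P^\bullet$ and identify its root with $p$, keeping the root of $F^\bullet$. This operation is the *rooted product*. The class $\overline{\mathcal P^\bullet}$ consists of the graphs obtained from $\bullet$ by finitely many successive attachments of members of $\mathcal P^\bullet$.

Throughout, we fix the two rooted graphs $G_1^{r_1}$ and $G_2^{r_2}$ to be compared, and put $V=V(G_1)\sqcup V(G_2)$. For $u\in V$, let $G^u$ be whichever of $G_1,G_2$ contains $u$, rooted at $u$. We combine the features of the two graphs into one *feature map* $x\colon V\to\mathbb R^d$, where $d$ is arbitrary.

### 2.2 Graph Homomorphism

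Let $\mathrm{Hom}(F^\bullet,G^u)$ be the set of edge-preserving maps that send the root to $u$. Given continuous *transformations* $\mu_p\colon\mathbb R^d\to\mathbb R$ for $p\in V(F)$, the *generalised homomorphism number* is

$$
\hom((F^\bullet,\mu),(G^u,x))=\sum_{\pi\in\mathrm{Hom}(F^\bullet,G^u)}\ \prod_{p\in V(F)}\mu_p(x_{\pi(p)}). \tag{1}
$$

The two inputs are *$\mathcal F^\bullet$-homomorphism indistinguishable* if (1) has the same value at $u=r_1$ and $u=r_2$ for all $F^\bullet\in\mathcal F^\bullet$ and all $\mu$. Since the graphs are fixed, we then say that *$x$ is $\mathcal F^\bullet$-indistinguishable*. The vector-valued transformations of [10] define the same relation, because they are multiplied coordinate by coordinate.

### 2.3 Deep Homomorphism Networks

A *$\mathcal P^\bullet$-layer* sends a feature map $x$ to the feature map $y$ given by

$$
y_u=\rho\bigl(t_1(u),\dots,t_m(u)\bigr),\qquad t_j(u)=\hom((P_j^\bullet,\nu_j),(G^u,x)). \tag{2}
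$$

Here $P_1^\bullet,\dots,P_m^\bullet\in\mathcal P^\bullet$, with repetitions allowed, and $\rho$ and the transformations in each $\nu_j$ are neural networks. This is [10, Eq. (4)] written in coordinates. A *$\mathcal P^\bullet$-DHN* is a composition of one or more such layers, and its value on a rooted graph is its output at the root.

Since $V$ is finite, each function in (1) and (2) is evaluated on a finite set $S$. Every function $f\colon S\to\mathbb R$ is the restriction of a polynomial, namely

$$
z\mapsto\sum_{a\in S}f(a)\prod_{b\in S\setminus\{a\}}\frac{\|z-b\|^2}{\|a-b\|^2}.
$$

It is also the restriction of a ReLU network: project $S$ injectively onto a line and interpolate piecewise linearly. More generally, one hidden layer with any continuous non-polynomial activation interpolates arbitrary data on a finite set [12, Theorem 5.1]. We may therefore take $\rho$ and all transformations to be arbitrary functions.

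The set $\mathcal P^\bullet$ may be infinite. Allowing infinitely many $t_j$ in (2) would change nothing, since finitely many of them already separate the same pairs of nodes of $V$.

## 3 Theoretical Analysis

### 3.1 Expressive Power of the DHN Model

**Theorem 3.1** (Maehara and NT [10, Theorem 5.2]). *Let $\mathcal P^\bullet$ be a set of rooted graphs containing $\bullet$. The following conditions on two rooted graphs with features are equivalent.*

1. *Every $\mathcal P^\bullet$-DHN takes the same value on them.*
2. *They are $\overline{\mathcal P^\bullet}$-homomorphism indistinguishable.*

*The implication $2\Rightarrow1$ also holds when $\bullet\notin\mathcal P^\bullet$.*

For a class $\mathcal F^\bullet$ of rooted graphs, let $\mathcal F^\bullet[\mathcal P^\bullet]$ consist of the graphs obtained from some $F^\bullet\in\mathcal F^\bullet$ by attaching finitely many copies of members of $\mathcal P^\bullet$, possibly none, at nodes of $F$.

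**Lemma 3.2** (Layer Rule). *Let $\bullet\in\mathcal P^\bullet$. A feature map $x$ is $\mathcal F^\bullet[\mathcal P^\bullet]$-indistinguishable if and only if the output of every $\mathcal P^\bullet$-layer on $x$ is $\mathcal F^\bullet$-indistinguishable. The "only if" part also holds when $\bullet\notin\mathcal P^\bullet$.*

*Proof.* Take $F^\bullet\in\mathcal F^\bullet$, functions $t_1,\dots,t_m$ as in (2), and integers $e_{pj}\ge0$. Build $(H^\bullet,\lambda)$ by attaching $e_{pj}$ copies of $(P_j^\bullet,\nu_j)$ at $p$, for each $p\in V(F)$ and each $j$. The new nodes keep their transformations, and $\lambda_p$ is the product of the root transformations of the copies attached at $p$ (an empty product is $1$).

A rooted homomorphism from $H^\bullet$ consists of a rooted homomorphism $\pi$ from $F^\bullet$ and, independently for each copy attached at each $p$, a homomorphism of that copy sending its root to $\pi(p)$. Hence, for all $u\in V$,

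$$
\hom((H^\bullet,\lambda),(G^u,x))=\sum_{\pi\in\mathrm{Hom}(F^\bullet,G^u)}\ \prod_{p\in V(F)}\ \prod_{j=1}^m t_j(\pi(p))^{e_{pj}}. \tag{3}
$$

*Only if.* Let $y$ be the output (2) of a layer, and let $\mu$ be any transformations on $F^\bullet$. By interpolation, each function $v\mapsto\mu_p(y_v)$ on $V$ is a polynomial in $t_1(v),\dots,t_m(v)$. Substitute these polynomials into $\hom((F^\bullet,\mu),(G^u,y))$ and expand. The result is a linear combination of right-hand sides of (3), with coefficients independent of $u$. By hypothesis, each corresponding left-hand side agrees at $r_1$ and $r_2$.

*If.* Every pair $(H^\bullet,\lambda)$ with $H^\bullet\in\mathcal F^\bullet[\mathcal P^\bullet]$ arises from the construction above. Indeed, give each attached copy its own index $j$, with transformation $1$ at its root and those of $\lambda$ elsewhere, and also attach $(\bullet,\lambda_p)$ at each $p\in V(F)$. Then $y=(t_1,\dots,t_m)$ is the output of a $\mathcal P^\bullet$-layer. The right-hand side of (3) equals $\hom((F^\bullet,\mu),(G^u,y))$ for $\mu_p(z)=\prod_jz_j^{e_{pj}}$. By hypothesis, it agrees at $r_1$ and $r_2$. $\square$

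*Proof of Theorem 3.1.* Put $\mathcal F_0^\bullet=\{\bullet\}$ and $\mathcal F_{l+1}^\bullet=\mathcal F_l^\bullet[\mathcal P^\bullet]$, so that $\overline{\mathcal P^\bullet}=\bigcup_{l\ge1}\mathcal F_l^\bullet$. By $l$ applications of Lemma 3.2, the input $x$ is $\mathcal F_l^\bullet$-indistinguishable if and only if the output $h$ of every $l$-layer $\mathcal P^\bullet$-DHN is $\{\bullet\}$-indistinguishable. The latter says that $\mu(h_{r_1})=\mu(h_{r_2})$ for all $\mu$, that is, $h_{r_1}=h_{r_2}$. Quantifying over $l$ proves the equivalence. The implication $2\Rightarrow1$ uses only the "only if" part of the lemma. $\square$

### 3.2 Relationship with Existing Proofs

The original proof [10, Appendix D.3] introduces a $\mathcal P^\bullet$-WL test and proves a cycle of three implications. To compute homomorphism numbers by networks, it decomposes a pattern at its root and shows that DHNs are closed under sums and products. To recover WL colours from homomorphism numbers, it reconstructs first the feature values and then, by another induction, multisets of colour tuples. Both reconstructions use a theorem on multisymmetric power sums [2].

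Our proof needs no colours, reconstruction or parallel combination of networks. It has a single induction, which removes the *first* layer and serves both directions. The work of the power-sum theorem is avoided by expanding the given layer as a polynomial.

The proofs for trees [4, 6, 7] concern the WL test, so they need a separate argument to reach networks. The short proof of Kozachinskiy [7] also orders the colours and constructs sequences of trees with separated growth rates. Neither step is needed here.

The individual ingredients are known. Identity (3) is the standard rule that gluing graphs multiplies homomorphism numbers [8], and versions of it appear in [10, Lemma 5.3 and Eq. (24)]. Applying interpolation polynomials to homomorphism numbers is an idea used by Dvořák [6], and the algebra of such numbers underlies the universality proof in [9]. The "if" part is one step of the usual dynamic programme for counting homomorphisms [5]. What we add is the formulation of Lemma 3.2 for arbitrary features and test classes, which makes these ingredients sufficient.

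### 3.3 Applications: Fixed Depth and the WL Test

The same iteration allows a different pattern set in each layer.

**Corollary 3.3.** *Let each of $\mathcal P_1^\bullet,\dots,\mathcal P_l^\bullet$ contain $\bullet$. All $l$-layer DHNs whose $i$-th layer uses $\mathcal P_i^\bullet$ agree on two inputs if and only if the inputs are $\{\bullet\}[\mathcal P_l^\bullet]\cdots[\mathcal P_1^\bullet]$-homomorphism indistinguishable.*

*Proof.* Apply Lemma 3.2 with $\mathcal P_1^\bullet,\dots,\mathcal P_l^\bullet$ in turn. $\square$

**Example 3.4.** Suppose that every layer after the first uses only $\bullet$ and the edge. The test graphs are then the trees of depth at most $l-1$ with members of $\mathcal P_1^\bullet$ attached. These are the pattern trees of Barceló et al. [1], as in [10, Example 5.6].

The appendix version of the theorem [10, Theorem D.3] has a third condition. It uses the *$\mathcal P^\bullet$-WL colours*, defined by $c_u^{(0)}=x_u$ and

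$$
c_u^{(l+1)}=\Bigl(\{\!\{(c^{(l)}_{\pi(p)})_{p\in V(P)}:\pi\in\mathrm{Hom}(P^\bullet,G^u)\}\!\}\Bigr)_{P^\bullet\in\mathcal P^\bullet},
$$

where double braces denote a multiset. This condition follows by the usual argument [11, 14], which we include in Appendix A.1.

**Corollary 3.5.** *The conditions of Theorem 3.1 hold if and only if $c^{(l)}_{r_1}=c^{(l)}_{r_2}$ for all $l$.*

### 3.4 Pattern Sets without the Singleton

Call $u\in V$ *covered* if $\mathrm{Hom}(P^\bullet,G^u)\neq\varnothing$ for some $P^\bullet\in\mathcal P^\bullet$. At an uncovered node, a layer outputs $\rho(0)$ regardless of the node's feature. This loss is the only obstruction to the theorem.

**Proposition 3.6.** *For an arbitrary $\mathcal P^\bullet$, the equivalence in Theorem 3.1 holds whenever all uncovered nodes of $V$ have the same feature.*

The proof is in Appendix A.2. The proposition applies, for instance, when $\mathcal P^\bullet$ contains the edge and the inputs have no isolated nodes.

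It applies to *all* inputs if some pattern is edgeless or the feature space is a single point. In every other case, the unrestricted statement is false. Indeed, if every pattern has an edge, then two single-node graphs with different features receive the same output from every layer, although $\bullet\in\overline{\mathcal P^\bullet}$ distinguishes them.

The failure persists for connected inputs with equal root features. Thus admitting networks with no layers would not repair it.

**Example 3.7.** Let $W^\bullet$ be the wheel with a five-cycle as its rim, rooted at the hub, and let $\mathcal P^\bullet=\{W^\bullet\}$. Form $G^r$ from two wheels with common hub $r$ by attaching a third wheel at a node $b$ of the first rim. Let $a_1$ be a neighbour of $b$ on the first rim, and let $a_2$ lie on the second rim. We compare $(G^r,x_1)$ and $(G^r,x_2)$, where $x_i$ is the indicator function of $a_i$.

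A rooted homomorphism $W^\bullet\to G^u$ is a closed walk of length five in the neighbourhood of $u$. A first layer therefore gives the same output on both inputs at every node:

- The neighbourhood of $r$ consists of two disjoint five-cycles, with exactly one marked node in either input.
- The neighbourhood of $b$ is the disjoint union of a path and the third rim. Only the rim contributes, and it is unmarked.
- Every other neighbourhood is a path, so the output there is $\rho(0)$.

Hence no $\mathcal P^\bullet$-DHN distinguishes the inputs.

Now let $F^\bullet$ be a wheel with a second wheel attached at a rim node $q$. Put the identity transformation on one neighbour of $q$ on the rim of the original wheel, and put $1$ elsewhere. Every rooted homomorphism $F^\bullet\to G^r$ sends $q$ to $b$, the only covered neighbour of $r$. It therefore sends the chosen neighbour into the first rim. Thus (1) is positive for $x_1$ and zero for $x_2$.

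## 4 Conclusion

One layer of a DHN corresponds to one round of pattern attachments. This correspondence follows from identity (3) and polynomial interpolation, and iterating it proves the characterisation of Maehara and NT.

**Limitation** Like the theorem itself, our argument concerns one pair of finite inputs at a time. It gives no useful bound on network width and does not address which properties a single network expresses on graphs of all sizes, the question studied in [3].

**Future Work** It would be interesting to find equally short layer rules for architectures that store features on tuples of nodes.

## A Proofs

Neither proof below is used for Theorem 3.1.

### A.1 Proof of Corollary 3.5: The WL Test

We show by induction on $l$ that, on $V$, every $l$-layer output is a function of $c^{(l)}$, and some $l$-layer output determines $c^{(l)}$. Both claims hold for $l=0$, where the output is $x$.

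If the input of a layer is a function of $c^{(l)}$, then each $t_j(u)$ in (2) is determined by $c_u^{(l+1)}$. This proves the first claim.

For the second, take an input that determines $c^{(l)}$. Whenever $c_u^{(l+1)}\ne c_v^{(l+1)}$, some tuple of colours has different multiplicities at $u$ and $v$ for some pattern. This multiplicity is a function of the form $t_j$, with indicators of the colours in the tuple as transformations. A layer that outputs one such function for each of these finitely many pairs determines $c^{(l+1)}$.

Thus condition 1 of Theorem 3.1 says that the root colours agree for all $l\ge1$. Since $\bullet\in\mathcal P^\bullet$, agreement for $l=1$ implies agreement for $l=0$. $\square$

### A.2 Proof of Proposition 3.6: Recovering the Singleton

Choose finitely many patterns that together cover all covered nodes. For each chosen $P^\bullet$, put $n_P(u)=|\mathrm{Hom}(P^\bullet,G^u)|$. Both $n_P(u)$ and the coordinates of $n_P(u)x_u$ have the form $t_j(u)$ in (2). These numbers determine $x_u$: we divide if some $n_P(u)$ is nonzero, and otherwise $x_u$ is the common feature of the uncovered nodes.

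Consequently, the output of any $(\mathcal P^\bullet\cup\{\bullet\})$-layer on $x$ is also the output of a $\mathcal P^\bullet$-layer. This output is again constant on the uncovered nodes, so we can repeat the replacement layer by layer. Condition 1 is therefore unchanged by adding $\bullet$ to $\mathcal P^\bullet$. Condition 2 is also unchanged, because attaching $\bullet$ does not alter a graph. Theorem 3.1 for $\mathcal P^\bullet\cup\{\bullet\}$ completes the proof. $\square$
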